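\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\prof}{\vec\sigma}
\newcommand{\eps}{\varepsilon}

\title{Instance-Optimal Unit-Sum Distortion Is as Hard as\\ Linear Programming, Even with Three Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In voting with unit-sum utilities, the distribution of smallest distortion on a given preference profile can be found by a linear program. Ebadian, Filos-Ratsikas, Latifian and Shah recently made this program as small as the profile itself. We ask whether the problem is any easier than general linear programming, and answer this for every number of agents.

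For two agents, a greedy algorithm finds an $\eps$-optimal distribution over $m$ alternatives with $O(m\log(1/\eps))$ arithmetic operations. For every fixed number $n\ge3$ of agents, any system of linear inequalities in bounded variables can be encoded in a profile of linear size. Hence the exact problem is P-complete, and the high-accuracy problem is equivalent to bounded sparse linear programming under nearly linear-time reductions. The encoding also shows that every nonempty rational polytope is affinely isomorphic to the set of optimal distributions of a three-agent profile.
\end{abstract}

\section{Introduction}

A voting rule sees how the agents rank the alternatives, but not how much they value them. Distortion, introduced by Procaccia and Rosenschein~\cite{PR}, measures the social welfare lost as a result. When every agent's utilities sum to one, the best worst-case distortion of a randomized rule on $m$ alternatives is $\Theta(\sqrt m)$~\cite{BCHLPS,EKPS}. A particular profile may allow much better, and the \emph{instance-optimal rule} returns a distribution of smallest distortion on the profile at hand.

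Boutilier et al.~\cite{BCHLPS} computed this rule for $n$ agents by a linear program with $O(nm^2)$ variables and constraints. Ebadian, Filos-Ratsikas, Latifian and Shah~\cite{EFLS} showed that worst-case utilities are dichotomous, and drew two algorithmic consequences. One is a linear program with only $O(nm)$ nonzero coefficients. The other is a combinatorial algorithm that evaluates a \emph{given} distribution in time $O(nm\log(nm))$.

Their program looks very special. Its only data are $n$ permutations, and nearly all of its constraints compute prefix sums or running maxima. One might expect it to yield to a greedy or flow algorithm, at least when there are few agents. \smallskip

\noindent\emph{1. Is finding an optimal distribution easier than solving a general linear program of the same size?} \smallskip

\noindent Such an algorithm would normally rest on a description of the optimal solutions. The optimal choices of the adversary are simple, which suggests the same question about the rule. \smallskip

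\noindent\emph{2. What can the set of optimal distributions of a profile look like?}

\subsection{Our contributions}

All results concern unit-sum utilities and unweighted agents with strict, complete rankings.

\subsubsection*{For question 1}
The answer changes between two and three agents. For two agents, one greedy pass decides whether a given distortion is achievable (Theorem~\ref{thm:two}). For every fixed $n\ge3$, we turn any integer system of linear inequalities of size $S$, with variables in $[-1,1]$, into a profile with $n$ agents and $O(S)$ alternatives. The optimal distortion of this profile equals an explicit number if and only if the system is feasible (Theorem~\ref{thm:main}). In particular, the problem is P-complete (Corollary~\ref{cor:P}).

The reduction amplifies errors only polynomially. Combined with the program of~\cite{EFLS}, it shows that at high accuracy the following three problems have the same running-time exponent: instance-optimal voting with three agents, instance-optimal voting with any number of agents, and bounded sparse linear programming (Corollary~\ref{cor:equiv}). Here high accuracy means a polylogarithmic dependence on $1/\eps$. We make no hardness claim for constant accuracy.

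\subsubsection*{For question 2}
The optimal distributions form a nonempty rational polytope. For every fixed $n\ge3$, each such polytope occurs up to affine isomorphism. Also, an optimal distribution can be unique and have denominators exponential in $m$ (Corollary~\ref{cor:univ}).

\subsection{Related work and discussion}

The closest work is~\cite{EFLS}, and our main theorem is a converse to its reduction from voting to linear programming. The introduction of~\cite{EFLS} describes the $O(nm\log(nm))$ algorithm as identifying the best possible distortion on a profile, whereas the theorem proved there evaluates a given distribution. The difference matters: by Theorem~\ref{thm:main}(a), an equally fast algorithm for the optimal value would decide feasibility of bounded linear systems in nearly linear time. We know of no earlier hardness result for the instance-optimal distribution in this model.

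Linear programming is P-hard~\cite{DLR}, and several special cases are as hard as the general problem. They include two-commodity flow~\cite{Itai,DKZ}, three-way transportation problems~\cite{DO}, and relaxations of various NP-hard problems~\cite{PW13,PW19}. Our notion of equivalence follows Ding, Kyng and Zhang~\cite{DKZ}. Our first step, which removes large coefficients by binary expansion, is standard in this literature. Our second step uses the classical linear relation among the six $3\times3$ permutation matrices, which discrete tomography knows as a hexagonal switching component. The main difficulty comes afterwards. A profile has no coefficients to choose, every alternative is both a variable and a constraint, and every term is divided by a rank.

In social choice, Brandt and Fischer~\cite{BF} proved P-completeness for the essential set, which is defined by a zero-sum game on the majority relation. Hardness for a constant number of agents has been studied for NP-hard rules such as Kemeny's~\cite{DKNS,Bach}.

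\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$. There are $n$ agents and a set $A$ of $m$ alternatives. A preference profile $\prof$ gives each agent a strict ranking of $A$. Let $T_{i,r}$ be the set of the top $r$ alternatives of agent $i$. For $x\in\mathbb R^A$ and $B\subseteq A$, let $x(B)=\sum_{e\in B}x(e)$. We call $x(A)$ the \emph{mass} of $x$.

\subsubsection*{Distortion}
A utility profile $\vec u$ is consistent with $\prof$ if each $u_i\colon A\to\mathbb R_{\ge0}$ sums to one and is nonincreasing along the ranking of agent $i$. Put $\sw(e)=\sum_iu_i(e)$. For a distribution $p$ on $A$,
\[
\dist(p,\prof)=\sup_{\vec u\text{ consistent}}\frac{\max_e\sw(e)}{\sum_ep(e)\,\sw(e)},
\qquad \opt(\prof)=\min_p\dist(p,\prof).
\]
We call $p$ \emph{$\eps$-optimal} if $\dist(p,\prof)\le\opt(\prof)+\eps$, and \emph{optimal} if this holds with $\eps=0$.

\subsubsection*{Feasible vectors}
Call $x\in\mathbb R_{\ge0}^A$ \emph{feasible} if
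\begin{equation}\label{eq:feas}
\sum_{i=1}^n\delta_{i,e}\le0\quad\text{for all }e\in A,
\qquad\text{where}\quad
\delta_{i,e}=\max_{r\in[m]}\frac{\mathbb I[e\in T_{i,r}]-x(T_{i,r})}{r}.
\end{equation}
By~\cite[Section 3]{EFLS}, $\dist(p,\prof)\le d$ if and only if $d\cdot p$ is feasible. Indeed, $\sw(e)-\sum_{e'}x(e')\sw(e')$ is a sum of linear functions of the $u_i$, and the extreme choices of $u_i$ are uniform on the sets $T_{i,r}$. So $\opt(\prof)$ is the least mass of a feasible vector. Increasing coordinates preserves feasibility. We write
\[
\varphi_i(r)=\frac{1-x(T_{i,r})}{r}.
\]
If $x$ is feasible, then
\begin{equation}\label{eq:common}
\textstyle\sum_i\varphi_i(r_i)\le0\quad\text{whenever }\bigcap_iT_{i,r_i}\neq\emptyset .
\end{equation}

\subsubsection*{Linear systems}
A \emph{bounded system} consists of an integer matrix $M$ with $k\ge1$ columns and an integer vector $q$. It defines
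\[
Q=\{y\in[-1,1]^k:My\ge q\}.
\]
Its \emph{size} $S$ is the number of rows, plus the total bit length of the nonzero entries of $M$ and $q$, plus $k\lceil\log_2(k+1)\rceil$ for the names of the variables. Let $U\ge1$ bound the absolute values of the entries. An \emph{$\eta$-solution} violates each inequality, including the bounds on the variables, by at most $\eta$. Linear programs with known bounds on their variables reduce to bounded systems by scaling and binary search on the objective.

\section{A greedy algorithm for two agents}

With one agent, her top alternative has distortion $1$. With two, the constraints that matter can be arranged so that each prefix sum is bounded below in terms of earlier ones.

\begin{theorem}\label{thm:two}
For two agents and a given $d$, one can decide whether $\opt(\prof)\le d$ with $O(m)$ arithmetic operations. For $0<\eps\le1/2$, one can find an $\eps$-optimal distribution with $O(m\log(1/\eps))$ arithmetic operations on numbers of $O(\log(m/\eps))$ bits.
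\end{theorem}

\begin{proof}
One scan finds the Pareto-undominated alternatives $c_1,\dots,c_k$, listed in the order of agent~1. Agent~2 ranks them in reverse, and $c_1,c_k$ are the two top choices. If $k=1$, then $\opt(\prof)=1$, so let $k\ge2$. Moving mass to a dominating alternative lowers no $x(T_{i,r})$, so we consider only vectors supported on $c_1,\dots,c_k$. Putting mass $1$ on each of $c_1$ and $c_k$ is feasible, so we may assume $1\le d\le2$.

Let $x$ have mass $d$, and put $P_s=x(\{c_1,\dots,c_s\})$. Let $s(r)\ge1$ count the undominated alternatives in $T_{1,r}$, and let $t(r')\le k-1$ count those outside $T_{2,r'}$. These two sets intersect exactly when they share an undominated alternative, that is, when $t(r')<s(r)$. So \eqref{eq:common} reads
\begin{equation}\label{eq:two}
P_{s(r)}\ge1+\frac r{r'}\bigl(1-d+P_{t(r')}\bigr)\qquad\text{whenever }t(r')<s(r).
\end{equation}

\emph{For mass at most $2$, these inequalities imply feasibility.} Fix $e$ and choices $r,r'$ in the two maxima in \eqref{eq:feas}. If $e$ lies in both $T_{1,r}$ and $T_{2,r'}$, use \eqref{eq:two}. If it lies in neither, both terms are nonpositive. Otherwise, by symmetry, let $e\notin T_{2,r'}$, so that $r'\le m-1$. The pairs $(1,m)$ and $(m,1)$ in \eqref{eq:common} give $x(c_1),x(c_k)\ge1-(d-1)/m\ge1-1/m$. Hence the first term is at most $1/m$, and the second is at most $-(1-1/m)/(m-1)=-1/m$.

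\emph{The greedy pass.} Set $\widehat P_0=0$ and, for $s=1,\dots,k$,
\[
\psi_s=\max_{r':\,t(r')<s}\frac{1-d+\widehat P_{t(r')}}{r'},
\qquad
\widehat P_s=\max\Bigl\{\widehat P_{s-1},\ \max_{r:\,s(r)=s}(1+r\psi_s)\Bigr\}.
\]
Since $\psi_s$ is a running maximum, this takes $O(m)$ operations. By induction, a feasible vector of mass $d$ has $P_s\ge\widehat P_s$ for all $s$, and so $\widehat P_k\le d$. Conversely, if $\widehat P_k\le d$, take $P_s=\widehat P_s$ for $s<k$ and $P_k=d$. This satisfies \eqref{eq:two}, because $t(r')<k$.

\emph{Bounded precision.} Let $\eta\in(\eps/4,\eps/2]$ be a power of two, and let $d\in[1,2-\eta]$ be a multiple of $\eta$. Round each $\widehat P_s$ down to a multiple of $\eta$ as it is computed, and reject once a value exceeds $d$. The recurrence is monotone, so rejection implies $\opt(\prof)>d$. Otherwise we obtain a vector of mass $d$ that violates \eqref{eq:two} by at most $\eta$. Adding $\eta$ to $x(c_1)$ raises every $x(T_{1,r})$ by $\eta$ and lowers no $x(T_{2,r'})$. The result satisfies \eqref{eq:common} and has mass $d+\eta\le2$, so it is feasible. Binary search on $d$ yields a feasible vector of mass at most $\opt(\prof)+2\eta$, which we normalize.
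\end{proof}

\section{Encoding linear programs with three or more agents}

Throughout this section $n\ge3$ is fixed, and implied constants may depend on $n$.

\begin{theorem}\label{thm:main}
From a bounded system of size $S$ one can construct a profile $\prof$ with $n$ agents and $m=O(S)$ alternatives, alternatives $e_1,\dots,e_k$, and positive rationals $d_0,\beta$ of $O(\log m)$ bits, with the following properties. Write $Y(p)=(\beta\,p(e_v)-2)_{v\in[k]}$.
\begin{enumerate}
\item[(a)] $\opt(\prof)\ge d_0$, with equality if and only if $Q\ne\emptyset$.
\item[(b)] If $Q\neq\emptyset$, then $Y$ is a bijection from the set of optimal distributions onto $Q$.
\item[(c)] If $\dist(p,\prof)\le d_0+\eps$, then $Y(p)$ is a $(\poly(S)\,U\eps)$-solution.
\end{enumerate}
The construction can be carried out in time $S\polylog S$, and also in logarithmic space.
\end{theorem}

We first simplify the system. We then express it as the problem of spreading mass evenly along three lists. Finally, we place the lists inside rankings.

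\subsection{Simple systems}

Call a bounded system \emph{simple} if all entries of its matrix and right-hand side lie in $\{0,\pm1\}$, every row contains a variable, and every variable occurs in exactly three rows.

\begin{lemma}\label{lem:simple}
A bounded system of size $S$ can be extended to a simple system with $\ell$ variables, where $n\le\ell=O(S)$, such that projection to the original variables is a bijection between the solution sets. The projection of an $\eta$-solution is a $(\poly(S)\,U\eta)$-solution.
\end{lemma}

\begin{proof}
Add a variable $y_0$ with the inequality $y_0\ge1$, repeated $n$ times, and put $M_{j0}=-q_j$. Discard rows that are now entirely zero. Let $g=\lceil\log_2(k+1)\rceil$. For $0\le v\le k$, set $y_{v,0}=y_v$ and introduce variables with
\[
2y_{v,t}=y_{v,t-1}\qquad(t\in[g]).
\]
Let $B_j$ be the largest bit length in row $j$. Expand $M_{jv}=\sum_{t<B_j}2^tM_{jvt}$, where the $M_{jvt}$ are the binary digits of $|M_{jv}|$ multiplied by its sign. With $s_{j,0}$ denoting the constant $0$, replace row $j$ by
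\[
2s_{j,t+1}=s_{j,t}+\sum_{v=0}^kM_{jvt}\,y_{v,g}\quad(0\le t<B_j),
\qquad s_{j,B_j}\ge0 .
\]
The equations determine the new variables, and keep them in $[-1,1]$ because $(k+1)2^{-g}\le1$. They give $s_{j,B_j}=2^{-B_j-g}\sum_{v=0}^kM_{jv}y_v$, so the last inequality is the original row.

Now write each equation as two inequalities, and each term $2w$ as $w+w$. There are $O(S)$ occurrences of variables, and every variable has at least two. Give each occurrence its own copy, and link the copies of a variable $w$ by the cyclic inequalities $w^{(1)}\ge w^{(2)}\ge\dots\ge w^{(1)}$. Identify $w$ with its first copy. The resulting system is simple, and the projection is a bijection.

In an $\eta$-solution, copies differ by at most $\ell\eta$. So the first copies violate the inequalities before copying by at most $\eta'=(\ell^2+1)\eta$. Each equation halves the incoming error. Hence $y_{v,g}$ is within $\eta'$ of $2^{-g}y_v$, and $s_{j,B_j}$ is within $(k+2)\eta'$ of the value above. The claim follows from $|y_0-1|\le\eta'$ and $2^{B_j+g}\le4U(k+1)$.
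\end{proof}

\subsection{Three lists}

Take a simple system $My\ge q$ with variables $y_1,\dots,y_\ell$ and rows $1,\dots,J$, where $J\le3\ell$. Let $W$ consist of the $6\ell$ pairs $(v,\pi)$, where $v\in[\ell]$ and $\pi=(\pi_1,\pi_2,\pi_3)$ is an ordering of the three rows containing $y_v$. The \emph{sign} of $(v,\pi)$ is the sign of $\pi$ relative to the increasing ordering, which we denote by $\mathrm{id}$. Define
\[
\key_1(v,\pi)=2Jv+\pi_1,\qquad
\key_2(v,\pi)=-2Jv-\pi_1-\pi_3,\qquad
\key_3(v,\pi)=\pi_3 .
\]
The three keys of each element sum to zero.

The list $Z_i$ has one \emph{block} for each value of $\key_i$, in increasing order. A block contains the elements with that key and equally many blanks, arranged as follows.
\begin{itemize}
\item A block of $Z_1$ has two elements, which differ by swapping $\pi_2$ and $\pi_3$. List the positive one, then the negative one, then two blanks.
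\item A block of $Z_2$ has two elements, which differ by swapping $\pi_1$ and $\pi_3$. List the negative one, then the positive one, then two blanks.
\item Block $j$ of $Z_3$ has two elements of opposite signs for each of the $k_j\ge1$ variables $y_v$ in row $j$. List the $k_j$ elements whose sign equals $M_{jv}$, then $k_j+q_j$ blanks, then the other $k_j$ elements, then $k_j-q_j$ blanks.
\end{itemize}
Every list has length $L=12\ell$. For $z\in\mathbb R^W$, the \emph{surplus} of a prefix of a list is the total of $z$ on its elements minus its length, blanks included. Call $z$ an \emph{$\eta$-cover} if $|z(W)-L|\le\eta$ and every prefix of every list has surplus at least $-\eta$. For $y\in\mathbb R^\ell$, define $z_y(v,\pi)=2+\sgn(\pi)\,y_v$.

\begin{lemma}\label{lem:lists}
If $y$ solves the simple system, then $z_y$ is a nonnegative $0$-cover. Conversely, let $z$ be an $\eta$-cover and put $y_v=z(v,\mathrm{id})-2$. Then $y$ is an $O(\ell^3\eta)$-solution and $\|z-z_y\|_\infty=O(\ell^2\eta)$.
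\end{lemma}

\begin{proof}
Let $y$ be a solution. Opposite signs cancel, so $z_y$ has surplus zero at the end of each block. As $z_y\ge1$, the surplus decreases only at blanks. It therefore remains to check the end of the first run of blanks in block $j$ of $Z_3$. The surplus there is $\sum_vM_{jv}y_v-q_j\ge0$.

Conversely, let $z$ be an $\eta$-cover and put $\xi=z-2$. Suppose $Z_i$ has $u_i$ blocks, with keys $\kappa_{i,1}<\dots<\kappa_{i,u_i}$. The surplus $S_{i,t}$ after block $t$ is the total of $\xi$ on the first $t$ blocks. Summation by parts gives
\[
0=\sum_{i=1}^3\sum_{e\in W}\key_i(e)\,\xi(e)
=\sum_{i=1}^3\Bigl(\kappa_{i,u_i}\,\xi(W)-\sum_{t<u_i}(\kappa_{i,t+1}-\kappa_{i,t})\,S_{i,t}\Bigr).
\]
The keys are integers of magnitude $O(\ell^2)$, and $|\xi(W)|\le\eta$. Thus
\[
\sum_{i}\sum_{t<u_i}(\kappa_{i,t+1}-\kappa_{i,t})(S_{i,t}+\eta)=O(\ell^2\eta).
\]
All terms are nonnegative, so $|S_{i,t}|=O(\ell^2\eta)$. In particular, the total of $\xi$ on any block has magnitude $O(\ell^2\eta)$. The two swaps that define the blocks of $Z_1$ and $Z_2$ generate all six orderings. Hence $\xi(v,\pi)=\sgn(\pi)y_v\pm O(\ell^2\eta)$.

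Finally, we read off three surpluses, each up to an error of $O(\ell^3\eta)$. After the first entry of a block of $Z_1$, the surplus is $1+y_v$. After the first entry of a block of $Z_2$, it is $1-y_v$. After the first $2k_j+q_j$ entries of block $j$ of $Z_3$, it is $\sum_vM_{jv}y_v-q_j$. All three surpluses are at least $-\eta$.
\end{proof}

\subsection{The preference profile}

The lists will be enforced by the maximum over $r$ in \eqref{eq:feas}. A bound $\varphi_i(r)\le-\mu$ on an interval of ranks says that $x(T_{i,r})\ge1+\mu r$ on that interval. If equality holds at both ends, this is exactly a covering condition. We choose the rest of the profile so that a vector of the target mass must satisfy such a bound, with $\mu>0$ and with equality at both ends.

Agents $1,2,3$ are the \emph{main} agents, and their indices are read modulo $3$. Any others are \emph{auxiliary}, and a reader interested only in $n=3$ can ignore them. The \emph{shared} alternatives are $a_1,a_2,a_3,b_1,b_2,b_3$, the elements of $W$ and, only if $n\ge4$, an alternative $c$. Each agent $i$ also has her own \emph{head} $h_i$. We use the following constants, in which $\zeta=3\alpha+5/2+\gamma$.
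\[
\begin{array}{c|ccccc}
&\rho&\alpha&\gamma&\theta&\zeta\\\hline
n=3&56/3&19&0&31.5&59.5\\
n\ge4&50&34&57&61.5&161.5
\end{array}
\]

For a main agent $i$, put $R_i=\rho L$ and assign these ranks, omitting the last column if $n=3$:
\[
\begin{array}{c|c|c|c|c|c|c|c|c}
1&5L&6L&6L+1&7L+1,\dots,8L&8L+1&8L+2&9L+1&9L+2\\\hline
h_i&a_i&b_i&a_{i+1}&\text{the list }Z_i&b_{i+1}&b_{i+2}&a_{i+2}&c
\end{array}
\]
For an auxiliary agent $i$, put $R_i=40(n-3)L$. She ranks $h_i$ first and $c$ at rank $K=3(n-3)L/4$. Immediately after $c$ she ranks $a_1,a_2,a_3,b_1,b_2,b_3$, followed by $W$ in any order. All these ranks are integers, since $12$ divides $L$.

For every agent $i$, fill each remaining rank up to $R_i$, including the blanks, with a new alternative called a \emph{filler}. This creates at most $\sum_iR_i\le50n^2L$ alternatives in total. Add further fillers until
\[
m=100n^2L .
\]
After rank $R_i$, agent $i$ ranks the other $n-1$ heads, and then all remaining fillers. Thus a shared alternative lies in every $T_{i,R_i}$, while a head or a filler lies in at most one of these sets.

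Define
\[
\lambda=\frac{(n-1)^2}{\theta m+(n-1)(n\theta-\zeta)},\qquad
d_0=n-(n\theta-\zeta)\lambda,\qquad
\tau=\frac{d_0-1}{m},\qquad \mu=\frac\lambda L .
\]
Since $n\theta>\zeta$ and $L\ge n$, these satisfy
\begin{equation}\label{eq:params}
\theta\lambda=(n-1)\tau,\qquad 0<3\mu\le\tau<n/m,\qquad 1/\mu=O(m^2).
\end{equation}
For $z\in\mathbb R^W$, let $x_z$ vanish on the fillers and have
\[
x_z(h_i)=1-\theta\lambda,\quad x_z(a_i)=\alpha\lambda,\quad x_z(b_i)=\lambda/2,\quad x_z(c)=\gamma\lambda,\quad x_z(e)=\mu z(e)\ \ (e\in W).
\]

\begin{lemma}\label{lem:complete}
If $z$ is a nonnegative $0$-cover, then $x_z$ is feasible and has mass $d_0$.
\end{lemma}

\begin{proof}
Write $x=x_z$. As $x(W)=\lambda$, the mass is $n-n\theta\lambda+\zeta\lambda=d_0$. We first show that, for every agent $i$,
\begin{equation}\label{eq:tail}
-x(T_{i,r})/r\le-\tau\quad\text{for all }r,
\qquad \varphi_i(r)\le-\tau\quad\text{for }r>R_i .
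\end{equation}
If $r\ge R_i+n-1$, both follow from $x(T_{i,r})=d_0$. For smaller $r$, we have $\tau(r+n-1)\le n(R_i+2n)/m\le1$, so every head has mass $1-(n-1)\tau\ge\tau r$. This gives the first bound and shows $x\ge0$. For the second, note that $x(T_{i,R_i})=1+(\zeta-\theta)\lambda>1$ and that another head has rank $R_i+1$.

The next table gives the relevant values for a main agent. Its fourth row is the covering condition.
\begin{center}
\begin{tabular}{lcccc}\toprule
&\multicolumn{2}{c}{$(1-x(T_{i,r}))/\lambda$}&\multicolumn{2}{c}{upper bound on $\varphi_i(r)/\mu$}\\
&$n=3$&$n\ge4$&$n=3$&$n\ge4$\\\midrule
$5L\le r<6L$&$12.5$&$27.5$&$2.5$&$5.5$\\
$r=6L$&$12$&$27$&$2$&$4.5$\\
$6L<r\le7L$&$-7$&$-7$&$-1$&$-1$\\
$7L<r\le8L$&$\le-r/L$&$\le-r/L$&$-1$&$-1$\\
$r=8L+1$&$-8.5$&$-8.5$&$-1$&$-1$\\
$8L+2\le r\le9L$&$-9$&$-9$&$-1$&$-1$\\
$r=9L+1$&$-28$&$-43$&$-1.5$&$-2$\\
$9L+2\le r\le\rho L$&$-28$&$-100$&$-1.5$&$-2$\\\bottomrule
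\end{tabular}
\end{center}
The bounds are nonincreasing down the table, and all exceed $-\tau/\mu$. By \eqref{eq:tail}, the bound in the row containing the rank of $e$ therefore also bounds $\delta_{i,e}/\mu$.

For an auxiliary agent, $(1-x(T_{i,r}))/\lambda$ equals $4.5$ at $r=K$. It is at most $-29.5$ for $K<r\le2(n-3)L$. All shared alternatives have appeared by the end of that range, so it equals $-100$ from there up to $R_i$. Hence $\delta_{i,c}\le6\mu/(n-3)$, and $\delta_{i,e}\le-2.5\mu/(n-3)$ for every other shared $e$.

We obtain the following upper bounds on $\sum_i\delta_{i,e}/\mu$.
\[
\begin{array}{c|c|c}
e&n=3&n\ge4\\\hline
a_j&2.5-1-1.5=0&5.5-1-2-2.5=0\\
b_j&2-1-1=0&4.5-1-1-2.5=0\\
c&&-2-2-2+6=0\\
\text{in }W&-3&-5.5
\end{array}
\]
If $e$ is a head or a filler, then $n-1$ agents rank it after $R_i$ and have $\delta_{i,e}\le-\tau$. The remaining agent has $\delta_{i,e}\le\theta\lambda=(n-1)\tau$. So \eqref{eq:feas} holds for all $e$.
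\end{proof}

The next lemma shows that no feasible vector has smaller mass, and that those of nearly the same mass have nearly this form.

\begin{lemma}\label{lem:sound}
Let $x$ be feasible with mass $d=d_0+\eps$, and let $z$ be the restriction of $x/\mu$ to $W$. Then $\eps\ge0$, $\|x-x_z\|_\infty=O(\eps)$, and $z$ is an $O(m^2\eps)$-cover.
\end{lemma}

\begin{proof}
Put $\Psi=\sum_{j\ge4}\varphi_j(R_j)$, which is zero if $n=3$. Apply \eqref{eq:common} with common alternative $h_i$, $a_i$, $b_i$ and $c$, respectively. For $h_i$, use rank $1$ for agent $i$ and rank $m$ for the others. This gives
\begin{align*}
(\mathrm H_i)\quad& 1-x(h_i)\le(n-1)(d-1)/m &&(i\in[n]),\\
(\mathrm A_{i,r})\quad&\varphi_i(5L)+\varphi_{i-1}(r)+\varphi_{i-2}(\rho L)+\Psi\le0&&(i\in[3],\ 7L\le r\le8L),\\
(\mathrm B_i)\quad&\varphi_i(6L)+\varphi_{i-1}(9L)+\varphi_{i-2}(9L)+\Psi\le0&&(i\in[3]),\\
(\mathrm C)\quad&\textstyle\sum_{i\le3}\varphi_i(\rho L)+\sum_{j\ge4}\varphi_j(K)\le0&&(\text{only if }n\ge4).
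\end{align*}

\emph{The lower bound.} Add up each $(\mathrm A_{i,7L})$ with weight $7L$, each $(\mathrm A_{i,8L})$ with weight $448L$, each $(\mathrm B_i)$ with weight $666L$, and $(\mathrm C)$ with weight $459L$. The result is an inequality $\Sigma\le0$, where $\Sigma$ is a combination of the expressions $1-x(T_{i,r})$. For a main agent the coefficients are
\[
\begin{array}{c|cccccc}
r&5L&6L&7L&8L&9L&\rho L\\\hline
\text{coefficient}&91&111&1&56&148&\omega\\
\text{sum from $r$ onwards}&407+\omega&316+\omega&205+\omega&204+\omega&148+\omega&\omega
\end{array}
\]
with $\omega=455/\rho=24.375$ if $n=3$, and $\omega=914/\rho=18.28$ otherwise. An auxiliary agent $i$ has coefficient $612/(n-3)$ at $K$ and $\omega'/(n-3)$ at $R_i$, where $\omega'=3363/40=84.075$. Put $\omega'=0$ if $n=3$.

Let $\load(e)$ be the coefficient of $-x(e)$ in $\Sigma$. Then
\[
\Sigma=\sum_i\load(h_i)\,(1-x(h_i))-\sum_{e\text{ not a head}}\load(e)\,x(e).
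\]
Every shared alternative has the same load $\Lambda=612+3\omega+\omega'$. For $c$ this is immediate. For the $a_i$, the $b_i$ and the elements of $W$, it follows from
\[
407+205+0\;=\;316+148+148\;=\;3\cdot204\;=\;612 .
\]
A head or a filler has load at most $\max\{407+\omega,\,612+\omega'\}\le\Lambda-1$.

Let $s_i\ge0$ be the slack in $(\mathrm H_i)$, and put $\Gamma=\sum_i(\Lambda-\load(h_i))$. Using $d-n=\sum_{e\text{ not a head}}x(e)-\sum_i(1-x(h_i))$, we get
\begin{equation}\label{eq:slack}
\Lambda(d-n)+\Gamma\,\frac{(n-1)(d-1)}m
=-\Sigma+\sum_{e\text{ filler}}(\Lambda-\load(e))\,x(e)+\sum_i(\Lambda-\load(h_i))\,s_i .
\end{equation}
The left side is affine in $d$, with slope between $\Lambda$ and $2\Lambda$. By \eqref{eq:params}, its value at $d_0$ is $\lambda\bigl(\Lambda\zeta-\theta\sum_i\load(h_i)\bigr)$. This is zero, because
\[
685.125\cdot59.5=31.5\cdot1294.125\quad(n=3),\qquad
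750.915\cdot161.5=61.5\cdot1971.915\quad(n\ge4).
\]
Every term on the right of \eqref{eq:slack} is nonnegative, so $\eps\ge0$ and their sum is $O(\eps)$. It follows that the fillers have total mass $O(\eps)$, that $x(h_i)=1-\theta\lambda\pm O(\eps)$, and that each inequality used in $\Sigma$ has slack $O(\eps/L)$.

\emph{The masses of the shared alternatives.} Write $\approx$ for equality up to $O(\eps)$. Define the deviations
\[
\tilde a_i=x(a_i)-\alpha\lambda,\quad \tilde b_i=x(b_i)-\lambda/2,\quad \tilde c=x(c)-\gamma\lambda,\quad \tilde w=x(W)-\lambda,
\]
with $\tilde c=0$ if $n=3$. The total mass gives $\sum_i\tilde a_i+\sum_i\tilde b_i+\tilde c+\tilde w\approx0$. Hence $x(T_{i,R_i})\approx1+(\zeta-\theta)\lambda$ for every agent.

Now multiply $(\mathrm C)$, $(\mathrm A_{i,7L})$ and $(\mathrm A_{i,8L})$ by $L$. Each then holds with equality up to $O(\eps)$. The terms in $\lambda$ cancel, by the same sums as for $c$ and $a_j$ in the proof of Lemma~\ref{lem:complete}. What remains is $\tilde c\approx0$ and
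\[
\frac{\tilde a_i}5+\frac{\tilde a_{i-1}+\tilde b_{i-1}+\tilde a_i}7\approx0,
\qquad
\frac{\tilde a_i}5+\frac{\tilde a_{i-1}+\tilde b_{i-1}+\tilde a_i+\tilde w}8\approx0 .
\]
Subtracting gives $\tilde a_{i-1}+\tilde b_{i-1}+\tilde a_i\approx7\tilde w$. Therefore $\tilde a_i\approx-5\tilde w$ and $\tilde b_i\approx17\tilde w$ for all $i$. The total mass now gives $37\tilde w\approx0$. So all deviations are $O(\eps)$, and $\|x-x_z\|_\infty=O(\eps)$.

\emph{The covering condition.} Let $i\in[3]$ and $t\in[L]$. We now know that $x(T_{i,7L})\approx1+7\lambda$. Inequality $(\mathrm A_{i+1,7L+t})$ holds, and $(\mathrm A_{i+1,7L})$ has slack $O(\eps/L)$. Hence
\[
\varphi_i(7L+t)\le\varphi_i(7L)+O(\eps/L)\le-\mu+O(\eps/L),
\]
that is, $x(T_{i,7L+t})\ge1+7\lambda+\mu t-O(\eps)$. After subtracting $x(T_{i,7L})$ and the fillers, the elements of $W$ among the first $t$ entries of $Z_i$ have mass at least $\mu t-O(\eps)$. Also $x(W)\approx\mu L$. Dividing by $\mu$ and using \eqref{eq:params} completes the proof.
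\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:simple} and build the profile above, which has $m=1200n^2\ell=O(S)$. For each original variable $y_v$, let $e_v=(v,\mathrm{id})$. Put $\beta=d_0/\mu$.

By Lemma~\ref{lem:sound}, $\opt(\prof)\ge d_0$. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the feasible vectors of mass $d_0$ are exactly the vectors $x_z$ for nonnegative $0$-covers $z$. By Lemma~\ref{lem:lists}, these covers are exactly the vectors $z_y$ for solutions $y$ of the simple system. By Lemma~\ref{lem:simple}, these solutions project bijectively onto $Q$. The composite map sends $p=x_z/d_0$ to $Y(p)$. This proves (a) and (b).

For (c), the vector $x=(d_0+\eps)p$ is feasible. By Lemmas~\ref{lem:sound}, \ref{lem:lists} and~\ref{lem:simple}, the point $(x(e_v)/\mu-2)_v$ is a $(\poly(S)U\eps)$-solution. It differs from $Y(p)$ by at most $\eps/\mu=O(m^2\eps)$ in each coordinate, which changes each row by at most $\poly(S)U\eps$.

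The construction only reads bits, counts, sorts, and computes with integers of $O(\log S)$ bits. This gives the time and space bounds.
\end{proof}

\section{Consequences}

\begin{corollary}\label{cor:P}
For every fixed $n\ge3$, deciding whether $\opt(\prof)\le d$, given an $n$-agent profile $\prof$ and a rational $d$, is P-complete under logarithmic-space reductions.
\end{corollary}

\begin{proof}
Membership in P is shown in~\cite{BCHLPS}. For hardness, use the usual encoding of the circuit value problem by a bounded system. Fix the input variables to their values in $\{0,1\}$. For a NOT gate impose $w=1-u$, and for an AND gate impose $0\le w$, $w\le u$, $w\le u'$ and $w\ge u+u'-1$. Require the output to be $1$, and apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{corollary}\label{cor:equiv}
For every $\kappa\ge1$ the following are equivalent, where $\eps\in(0,1/2]$ is part of the input.
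\begin{enumerate}
\item[(i)] Given a bounded system, one can find an $\eps$-solution or correctly report $Q=\emptyset$ in time $S^\kappa\polylog(SU/\eps)$.
\item[(ii)] Given a profile with any number $n$ of agents, one can find an $\eps$-optimal distribution in time $(nm)^\kappa\polylog(nm/\eps)$.
\item[(iii)] Given a profile with three agents, one can find an $\eps$-optimal distribution in time $m^\kappa\polylog(m/\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (ii) implies (iii). Assume (iii), and build the profile of Theorem~\ref{thm:main}. Find an $\eps'$-optimal $p$ with $\eps'=\eps/(\poly(S)U)$, and round $Y(p)$ to $O(\log(SU/\eps))$ bits. If $Q\neq\emptyset$, the result is an $\eps$-solution by parts (a) and (c). So we output it if it is an $\eps$-solution, and report $Q=\emptyset$ otherwise. This gives (i).

Assume (i). The program of~\cite[Section 3.2]{EFLS} expresses \eqref{eq:feas} with $O(nm)$ nonzero coefficients. Its auxiliary variables represent the prefix sums $x(T_{i,r})$ and upper bounds on the running maxima that define $\delta_{i,e}$, linked by chains of $O(m)$ constraints. Add the constraint $x(A)\le d$, where $d\in[1,m]$ has $O(\log(m/\eps))$ bits. If $\opt(\prof)\le d$, there is a solution with all variables in $[-m,m]$. Rescaling and clearing denominators gives a bounded system with $S=O(nm\log(nm/\eps))$ and $U=\poly(m/\eps)$.

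Take an $\eta$-solution, replace negative entries of $x$ by zero, and sum the violations along the chains. This gives $x\ge0$ with $x(A)\le d+\eta'$ and $\sum_i\delta_{i,e}\le\eta'$ for all $e$, where $\eta'=\poly(nm)\eta$. Adding $\eta'$ to every coordinate lowers every $\delta_{i,e}$ by $\eta'$. The result is feasible and has mass at most $d+(m+1)\eta'$. The uniform distribution shows that $\opt(\prof)\le m$, so binary search on $d$ with $\eta=\eps/\poly(nm)$ gives (ii).
\end{proof}

\begin{corollary}\label{cor:univ}
Fix $n\ge3$. Every nonempty rational polytope is affinely isomorphic to the set of optimal distributions of an $n$-agent profile. Moreover, for infinitely many $m$, some $n$-agent profile on $m$ alternatives has a unique optimal distribution, one of whose probabilities has denominator $2^{\Omega(m)}$.
\end{corollary}

\begin{proof}
Scale the polytope into $[-1,1]^k$ and apply Theorem~\ref{thm:main}(b). For the second claim, use the system $2^ty=1$, which has size $O(t)$. The unique optimal distribution has $p(e_1)=(2+2^{-t})/\beta$, where $\beta$ has $O(\log m)$ bits and $m=\Theta(t)$.
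\end{proof}

\section{Discussion and future work}

Evaluating a distribution takes nearly linear time~\cite{EFLS}. Optimizing one to high accuracy takes nearly linear time for two agents. For three agents it does so only if the same is true of all bounded linear systems.

The hardness lies in small differences. In our profiles, all but an $O(1/m)$ fraction of the optimal probability goes to the agents' top choices. Our results therefore leave room for fast algorithms with a polynomial dependence on $1/\eps$. They also require many alternatives, and say little when $m$ is much smaller than $n$.

Three questions remain. Does the problem become easier on single-peaked profiles? Does a constant number of agents suffice for the same hardness under unit-range utilities or metric costs? Finally, our reduction expands coefficients in binary, so it is not strongly polynomial. If rankings come with multiplicities written in binary, would a strongly polynomial algorithm for the optimal distortion give one for linear programming?

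\end{document}
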